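# Contrarian elimination: the price of a misspecified covariate distribution in controlled variable selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X methods control the false discovery rate (FDR) by resampling covariates from a fitted distribution $Q$. We determine what can still be selected when all that is known is that the true covariate distribution lies within a fixed Kullback–Leibler divergence $\delta$ of $Q$. We give a randomized procedure that wraps any positive, bounded predictive density and controls the FDR at level $\tau$ at every sample size.

Suppose the number of covariates is fixed, the response is finite-valued and the predictive model is consistent. The expected information left in the unselected covariates is then asymptotically at most $\delta/(2\tau)$ nats if $Q$ is a product distribution. It is at most $\kappa\delta/(2\tau)+(\kappa-1)\delta$ if $Q$ is Gaussian with condition number $\kappa$. Neither bound depends on the number of covariates or on how they interact. For small $\delta$, the bounds are optimal in the worst case, up to factors $1-\tau$ and $1-O(\sqrt\tau)$ respectively.

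Making p-values conservative cannot achieve this. In one example no valid p-value for any of 500 signal covariates has power at any sample size, while our procedure asymptotically recovers 99% of them on average.

## 1 INTRODUCTION

Controlled variable selection (CVS) asks which of $d$ covariates carry information about a response that the others do not. Covariate $j$ is null if

$$x_j\perp y\mid x_{-j}. \tag{1}$$

A CVS procedure returns a set $\hat S$ whose expected fraction of nulls, the FDR, is at most $\tau$. Knockoffs, the conditional randomization test (Candès et al., 2018) and the holdout randomization test (HRT; Tansey et al., 2022) approach this by resampling from the covariate distribution $P_x$. They need no model for the response to be correct.

In practice $P_x$ is replaced by a fitted $Q$. Sudarshan et al. (2021) stressed the case where $Q$ is misspecified, so that more data do not remove its error. They asked for a procedure that resists this error, keeps its power and is cheap to run. Their method, CONTRA, aims to raise null p-values by mixing the predictive model with models fit to resampled covariates. Its guarantee of validity still needs exact conditionals. Under misspecification, its support is heuristic and empirical.

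We ask how well any method can meet these goals. We assume only that

$$\mathrm{KL}(P_x\,\|\,Q)\le\delta$$

for a single observation. We measure power by the information that a selected set $R$ misses:

$$\mathrm{Miss}(R):=I(y;x_{-R}\mid x_R). \tag{2}$$

This is the increase in the best achievable log-loss caused by discarding the other covariates.

An error of size $\delta$ can fake the importance of any covariate whose conditional information is below $\delta$. If the signal is spread thinly, every signal covariate could be fake, and no valid p-value detects any of them. But one error cannot fake them all at once, and the FDR tolerates a few mistakes. We turn this observation into a procedure and show that it is essentially optimal.

**Related work.** Barber et al. (2020) bound the FDR of approximate knockoffs through an empirical KL divergence summed over all $n$ rows. Berrett et al. (2020) bound the error of randomization tests through an $n$-sample total variation distance. For a fixed error in the conditional of a null covariate, such bounds become vacuous as $n$ grows.

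Doubly robust tests (Li and Liu, 2023; Niu et al., 2024; Chakraborty et al., 2024) compensate with an accurate response model. Pan et al. (2026) calibrate p-values against an adversary, assuming that the true response mechanism is in the adversary's class. Our FDR guarantee uses neither assumption.

The closest idea comes from sensitivity analysis in matched studies. Fogarty and Small (2016) gain power because one hidden confounder must explain all outcomes, and Lin and Fogarty (2025) apply this to false discovery proportions. We are not aware of an earlier result that identifies the optimal loss of power in CVS under fixed misspecification.

Several of our tools are borrowed. Loss increments along an ordering of the covariates underlie the importance measure of Covert et al. (2020). The likelihood ratio for a single covariate is the e-value of Grünwald et al. (2024). Our balancing argument is that of Blackwell (1956), and our second algorithm resembles iterated peeling (Chekuri et al., 2022). Our lower bounds hide a confounder in the digits of a covariate, as Shah and Peters (2020) do.

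**Our contribution.** (1) We introduce *contrarian elimination* and prove a finite-sample FDR bound that depends on the KL error of one observation, not of $n$. (2) For finite-valued responses, we bound the information it misses. (3) We give a variant that controls the false discovery proportion (FDP) with high probability. (4) We prove lower bounds that nearly match both results, and a much larger one for p-values.

The table shows the worst-case missed information for $Q=\mathcal N(0,I_d)$, a binary response and a consistent model, as $n\to\infty$. The lower bounds hold up to an arbitrarily small relative slack. The first two need $d$ large and $\delta$ small (Theorem 7).

| Guarantee over the KL ball | Achieved | Unavoidable |
|---|---|---|
| FDR $\le\tau$ | $\delta/(2\tau)$ | $(1-\tau)\,\delta/(2\tau)$ |
| FDP $\le\tau$ with probability $\to1$ | $(\delta/\tau)(1+\log d)$ | $(1-\tau)(\delta/\tau)\log d$ |
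| Each discovery has a valid p-value $\le\tau$ | | $(1-\tau)\min\{(d-2)\delta,\log2\}$ |

## 2 BACKGROUND

We observe $n$ iid holdout samples from a law $P$ of $(x,y)$. All models are fit on separate data, on which we condition. Let $S_{\rm null}$ be the set of covariates satisfying (1), and write

$$\mathrm{FDP}=\frac{|\hat S\cap S_{\rm null}|}{|\hat S|\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP}.$$

We make the usual assumption that the nulls are jointly null: $y\perp x_{S_{\rm null}}\mid x_{-S_{\rm null}}$. It holds whenever $x$ has a positive density with respect to a product measure. We also assume $P_x\ll Q$, and set

$$\Delta=\mathrm{KL}(P_x\|Q),\qquad \Delta_B=\mathbb E_P\,\mathrm{KL}\big(P(x_B\mid x_{-B})\,\|\,Q(x_B\mid x_{-B})\big).$$

By the chain rule, $\Delta_A\le\Delta_B\le\Delta$ for $A\subseteq B$. Logarithms are natural, and $H_m=\sum_{i\le m}1/i$.

**Resampling several covariates.** The HRT resamples one covariate at a time. To resample many, we attach to each row a variable $w\sim Q(w\mid x)$, drawn without looking at $y$. We require that under $Q$ the covariates be independent given $w$, with laws $Q_j(\cdot\mid w)$. There are three standard choices.

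- If $Q$ is a product distribution, $w$ is empty.
- If $Q$ is Gaussian with precision matrix $\Theta$, whose largest eigenvalue is $\Lambda$, take $w=(\Lambda I-\Theta)^{1/2}x+\xi$ with $\xi\sim\mathcal N(0,I)$. The precision of $x$ given $w$ is $\Lambda I$.
- For general $Q$, draw a knockoff $\tilde x$ for $Q$ and let $w$ list the unordered pairs $\{x_j,\tilde x_j\}$.

No independence is assumed under the true law $P$.

**Null models.** Let $\hat q_{\rm model}(y\mid x_M,w)$ be any positive, bounded conditional density. It uses a set $M$ of $m$ candidate covariates, possibly all $d$, and it may ignore $w$. For $R\subseteq M$, average the model over null draws of the other candidates and record the holdout loss:

$$\hat q_R(y\mid x_R,w)=\int\hat q_{\rm model}(y\mid x_M,w)\prod_{j\in M\setminus R}Q_j(dx_j\mid w),$$

$$\mathcal L(R)=-\frac1n\sum_{i=1}^n\log\hat q_R\big(y^{(i)}\mid x_R^{(i)},w^{(i)}\big).$$

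The $\hat q_R$ play the part of CONTRA's null models, but need no refitting.

## 3 CONTRARIAN ELIMINATION

Misspecification lets null covariates appear to reduce the loss. We will show that together they can claim only about $\Delta$ nats of the reduction. That alone does not control the FDR, because many nulls may share a small claim. We therefore arrange that each covariate's average share of the discovery list is essentially bounded by its share of the loss reduction.

**Building the procedure.** A contrarian keeps an integer suspicion score $\theta_j$ for each $j\in M$, initially zero. Fix a loss allowance $T>0$ and a number of rounds $K$. Each round runs as follows.

1. Order $M$ as $\sigma_1,\dots,\sigma_m$ by increasing suspicion, breaking ties by index. Let $R_i=\{\sigma_1,\dots,\sigma_i\}$.
2. Draw $U\sim\mathrm{Uniform}[0,T)$. Find the largest $i\ge1$ with $\mathcal L(R_{i-1})-\mathcal L(M)>U$. If there is none, propose $\emptyset$ and end the round.
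3. Propose $R_i$. Let $J^-=\sigma_i$, and draw $J^+$ uniformly from $R_i$.
4. Add one to $\theta_{J^+}$ and subtract one from $\theta_{J^-}$.

The output $\hat S$ is the proposal of a uniformly chosen round.

In words, we discard covariates, most suspicious first, until the next removal would cost more than $U$ in total. The covariate that blocks further removal earns trust. A random survivor comes under suspicion.

### 3.1 Contrarian elimination controls the FDR

**Theorem 1.** *In the setting of Section 2, for every $n$, $T$ and $K$,*

$$\mathrm{FDR}\le\frac{\Delta_M+m\log(2m)/n}{T}+\sqrt{\frac m{2K}}.$$

*In particular, if $K>m/(2\tau^2)$, the choice*

$$T=\frac{\delta+m\log(2m)/n}{\tau-\sqrt{m/(2K)}} \tag{3}$$

*gives $\mathrm{FDR}\le\tau$ whenever $\Delta_M\le\delta$.*

The model may be arbitrarily inaccurate. Only the conditional law of the candidates given the other covariates enters the bound. Underestimating its error by a factor of two at most doubles the FDR bound.

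The proof (Appendix A.1) has three steps. The FDR is the frequency with which $J^+$ is null. Since $J^+$ is never more suspicious than $J^-$, the scores stay small, so $J^+$ and $J^-$ are null about equally often. Finally, a covariate becomes $J^-$ only in proportion to the loss reduction it claims.

### 3.2 Contrarian elimination keeps almost all the information

Write $\mathrm{Miss}_w(R)=I(y;x_{-R}\mid x_R,w)$, computed under $P$ with $R$ held fixed. For product $Q$ it equals $\mathrm{Miss}(R)$. Let $\varepsilon=\mathbb E_P\mathrm{KL}(P(y\mid x)\,\|\,\hat q_{\rm model})$ be the excess log-loss of the model.

**Theorem 2.** *Suppose $y$ is finite-valued and $\hat q_{\rm model}\ge e^{-b}$. For every $\gamma\in(0,1)$,*

$$(1-\gamma)\,\mathbb E\,\mathrm{Miss}_w(\hat S)\le\frac T2+\varepsilon+\frac{(1+b/2)\,m\log2}{\gamma n}. \tag{4}$$

*If $Q$ is Gaussian with condition number $\kappa$, $w$ is the Gaussian choice of Section 2 and $\Delta<\infty$, then for every $R$,*

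$$\mathrm{Miss}(R)\le\kappa\,\mathrm{Miss}_w(R)+(\kappa-1)\Delta. \tag{5}$$

Each proposal raises the holdout loss by at most $U$, whose mean is $T/2$. Appendix A.2 transfers this to the population.

Call a sequence of models *consistent* if $\varepsilon\to0$ and $b=o(\sqrt n)$. Letting $n,K\to\infty$ and then $\gamma\to0$ gives the price of misspecification.

**Corollary 3.** *Fix $d$ and a finite-valued response, and suppose $\Delta\le\delta$. With consistent models, $K\to\infty$ and $T$ as in (3), the FDR is at most $\tau$ for every $n$, and*

$$\limsup_{n\to\infty}\mathbb E\,\mathrm{Miss}(\hat S)\le\begin{cases}\delta/(2\tau)&\text{for product }Q,\\ \kappa\delta/(2\tau)+(\kappa-1)\delta&\text{for Gaussian }Q.\end{cases}$$

At $\delta=0$ this is asymptotic power 1, since $\mathrm{Miss}(R)\ge I(y;x_j\mid x_{-j})$ for $j\notin R$.

### 3.3 Controlling the realized proportion

The FDR averages over the randomness of the procedure. A variant controls the FDP of the list that is actually reported.

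Keep a current set $R$, initially $M$, and let $r=|R|$. In each round, order $R$ by suspicion, with prefixes $R_i$.

- If $\mathcal L(R_i)-\mathcal L(R)<T(r-i)/r$ for some $0\le i<r$, replace $R$ by the smallest such $R_i$ and reset all scores to zero.
- Otherwise draw $U$ and define $J^-$ as before, with $R$ in place of $M$. Set $J^+=\sigma_{r-\lfloor rU/T\rfloor}$ and update the scores.

Return $R$ once it is empty or has survived $K$ consecutive rounds.

**Theorem 4.** *Suppose $y$ is finite-valued and $\hat q_{\rm model}\ge e^{-b}$. With probability at least $1-2\alpha$, the variant satisfies*

$$\mathrm{FDP}\le\frac1T\left(\Delta_M+mb\sqrt{\frac{2m\log(2m)+2\log(1/\alpha)}n}\right)+\sqrt{\frac m{2K}}+\sqrt{\frac{2\log(m/\alpha)}K}.$$

*It also satisfies (4) with $TH_m$ in place of $T/2$.*

For fixed $d$, $b=o(\sqrt n)$, $K\to\infty$ and any $T>\delta/\tau$, it follows that $P(\mathrm{FDP}>\tau)\to0$ uniformly over the KL ball. The proof is in Appendix A.3.

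### 3.4 Computation and extensions

**Computational efficiency.** One predictive model is fit. Each round evaluates at most $m+1$ losses, and $K=\lceil2m/\tau^2\rceil$ makes the last term of Theorem 1 at most $\tau/2$.

The averages $\hat q_R$ can be computed by Monte Carlo. If every loss is accurate to $\eta\le1$, the proofs hold with $2m\eta/T$ added to the FDR bound and $2\eta$ added to (4). For finite-valued $y$, Hoeffding's inequality and a union bound over rows and subsets give this accuracy with probability $1-\alpha$ from $O(e^{2b}\eta^{-2}(m+\log(n/\alpha)))$ null draws per row. The failure event adds at most $\alpha$ to the FDR.

**High dimensions.** A model that uses too many covariates can be screened without touching the holdout set.

**Proposition 5.** *Let $y$ be binary with $s$ non-null covariates, and suppose $\Delta\le\delta$. Let $f(x)\in[e^{-b},1-e^{-b}]$ be a fitted probability with excess log-loss $\varepsilon$. Choose $M$ to minimize*

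$$\mathbb E_Q\mathrm{Var}_Q(f\mid x_M,w)+\lambda|M|,\qquad\lambda=\frac{\log(2d)}{n\tau}.$$

*Run contrarian elimination on the model $\mathbb E_Q[f\mid x_M,w]$, with $K=\lceil2m/\tau^2\rceil$ and $T$ as in (3), returning $\emptyset$ if $M$ is empty. Then $\mathrm{FDR}\le\tau$ and, for a constant $C_b$ depending only on $b$,*

$$\mathbb E\,\mathrm{Miss}_w(\hat S)\le C_b\left(\frac\delta\tau+\varepsilon+\frac{s\log(2d)}{n\tau}\right).$$

**Separately fitted conditionals.** CONTRA uses conditionals $\hat q^{(j)}_{\rm cc}(x_j\mid x_{-j})$ that need not come from a joint $Q$. An additive version of our procedure covers this case. Take $w$ empty. Let $c_j$ be the increase in holdout loss when $\hat q_{\rm model}$ is averaged over $x_j\sim\hat q_{\rm cc}^{(j)}$, and let $\delta_j=\mathbb E_P\mathrm{KL}(P(x_j\mid x_{-j})\|\hat q^{(j)}_{\rm cc})$.

**Proposition 6.** *Contrarian elimination run with $\mathcal L(R)=\sum_{j\in M\setminus R}(c_j)_+$ satisfies*

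$$\mathrm{FDR}\le\frac1T\sum_{j\in M\cap S_{\rm null}}\Big(\delta_j+\frac{\log2}n\Big)+\sqrt{\frac m{2K}},\qquad \mathbb E\sum_{j\in M\setminus\hat S}(c_j)_+\le\frac T2.$$

Both propositions are proved in Appendix A.4.

## 4 LOWER BOUNDS

Let $\mathcal P_\delta$ be the set of laws with a positive covariate density and $\Delta\le\delta$. A procedure is *valid* if its FDR is at most $\tau$ throughout $\mathcal P_\delta$. A p-value for covariate $j$ is *valid* if it is super-uniform under every law in $\mathcal P_\delta$ for which $j$ is null.

Procedures may be randomized and may be tailored to the law $P^\circ$ below. Here $n$ counts all observations, including training and unlabeled ones.

**Theorem 7.** *Fix $\tau,\zeta\in(0,1)$ and $\delta>0$. In each case below there is a law $P^\circ$, not depending on $n$, with a binary response and covariate law exactly $Q$, under which the stated conclusion holds.*

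*(a) If $\delta<\tau\log2$, then for $Q=\mathcal N(0,I_d)$ with some $d=d(\tau,\zeta)$, every valid procedure has, for every $n$,*

$$\mathbb E\,\mathrm{Miss}(\hat S)\ge(1-\zeta)(1-\tau)\frac\delta{2\tau}.$$

*(b) If $\tau<1/9$, $\kappa\ge1$ and $\delta\le\delta_0(\tau,\kappa)$, then for some Gaussian $Q$ with condition number $\kappa$, every valid procedure has, for every $n$,*

$$\mathbb E\,\mathrm{Miss}(\hat S)\ge(1-3\sqrt\tau)\frac{\kappa\delta}{2\tau}.$$

*(c) Let $\delta H_s<\tau\log2$ and $Q=\mathcal N(0,I_{s+2})$. Any sequence of procedures with $\sup_{\mathcal P_\delta}P(\mathrm{FDP}>\tau)\to0$ has, with probability tending to one,*

$$\mathrm{Miss}(\hat S)\ge(1-\zeta)(1-\tau)\frac\delta\tau\big(H_s-C(\tau,\zeta)\big).$$

*(d) Let $0<c<\log2$, $s\ge c/\delta$ and $Q=\mathcal N(0,I_{s+2})$. There are $s$ non-null "signal" covariates for which every valid p-value is super-uniform, for every $n$. Moreover, $\mathrm{Miss}(R)$ is at least $c$ times the fraction of signals outside $R$.*

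The idea is that any group of covariates carrying at most $\delta$ nats can be made null by an undetectable change of law. We build many such groups with very different sizes. A list that misses little is dominated by a few large groups, so a valid procedure can return it only rarely. The proof is in Appendix A.5.

**Why not repair the p-values?** Take $\tau=0.1$, $\delta=0.001$, $c=0.5$ and $s=500$ in part (d). Consider any rule that selects only covariates with a valid p-value at most $\tau$, such as Benjamini–Hochberg. It finds at most 10% of the signals on average, however much data it has. By Corollary 3, contrarian elimination with a consistent model asymptotically misses an expected fraction of at most $\delta/(2\tau c)=1\%$.

## 5 DISCUSSION

A fixed error in the covariate model is compatible with finite-sample FDR control. For product and Gaussian models, its worst-case price is about $\delta/(2\tau)$ and $\kappa\delta/(2\tau)$ nats when $\delta$ and $\tau$ are small. Reaching this price requires reasoning about the discovery list as a whole, which no correction of individual p-values can do.

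The results have three limits. The user must supply $\delta$, or read Theorem 1 as a sensitivity analysis; Lemma 10 shows that data cannot in general certify that $Q$ is accurate. The divergence must be finite, so $Q$ must cover the support of the data. Finally, for other choices of $Q$ we bound only $\mathrm{Miss}_w$, which says little if $w$ nearly determines $x$.

## A PROOFS

We use the Donsker–Varadhan inequality: $\mathbb E_PF\le\mathrm{KL}(P\|\tilde P)+\log\mathbb E_{\tilde P}e^F$.

### A.1 Proof of Theorem 1

Let $A=M\cap S_{\rm null}$. For an ordering $\sigma$ of $M$ with prefixes $R_i$, define the *credit* of $j=\sigma_i$ as $c_j^\sigma=\mathcal L(R_{i-1})-\mathcal L(R_i)$. The most credit that the nulls can claim is

$$Z=\max_\sigma\sum_{j\in A}(c^\sigma_j)_+=\max_{\sigma,\;C\subseteq A}\;\sum_{j\in C}c_j^\sigma.$$

The last maximum has at most $m!\,2^m\le(2m)^m$ terms.

**Lemma 8.** *For fixed $\sigma$ and $C\subseteq A$, $\mathbb E\sum_{j\in C}c_j^\sigma\le\Delta_A$. Moreover, $\mathbb EZ\le\Delta_A+m\log(2m)/n$.*

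*Proof.* Define a law for one row by

$$\tilde P(dx,dy,dw)=P(dx_{-A},dy)\,Q(dx_A\mid x_{-A})\,Q(dw\mid x).$$

The nulls are jointly null, so $y\perp x_A\mid x_{-A}$ under $P$. Hence $P$ has the same factorization with $P(dx_A\mid x_{-A})$ in the middle, and $\mathrm{KL}(P\|\tilde P)=\Delta_A$.

The law $\tilde P$ arises from $Q(dx,dw)$ by reweighting with a function of $x_{-A}$ and then drawing $y$ from $x_{-A}$. So under $\tilde P$, given $(x_{-A},y,w)$, the coordinates of $x_A$ are independent with laws $Q_j(\cdot\mid w)$.

Put $\rho_i=\hat q_{R_i}/\hat q_{R_{i-1}}$. This ratio depends on $x$ only through $x_{R_i}$. By the definition of $\hat q_{R_{i-1}}$,

$$\int\rho_i\,Q_{\sigma_i}(dx_{\sigma_i}\mid w)=1$$

for all values of the other arguments.

Now integrate $\prod_{i:\sigma_i\in C}\rho_i$ over the coordinates in $C$, from last to first in the order $\sigma$. At each step only the last remaining factor involves the coordinate being integrated, and it integrates to one. Therefore

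$$\mathbb E_{\tilde P}\prod_{i:\sigma_i\in C}\rho_i=1.$$

Since $c^\sigma_{\sigma_i}$ is the holdout average of $\log\rho_i$, Donsker–Varadhan for one row gives the first claim.

Independence of the rows gives $\mathbb E_{\tilde P^n}\exp(n\sum_{j\in C}c_j^\sigma)=1$, so $\mathbb E_{\tilde P^n}e^{nZ}\le(2m)^m$. Donsker–Varadhan for $n$ rows gives $n\,\mathbb EZ\le n\Delta_A+m\log(2m)$. ∎

**Lemma 9.** *Start from $\theta=0$ on at most $m$ coordinates. Make at most $K$ updates, each adding one at $J^+$ and subtracting one at $J^-$, where $\theta_{J^+}\le\theta_{J^-}$ before the update. Then for every set $A$,*

$$\sum_{\rm updates}\big(\mathbb 1\{J^+\in A\}-\mathbb 1\{J^-\in A\}\big)\le\sqrt{mK/2}.$$

*Proof.* An update increases $\|\theta\|_2^2$ by at most $2(\theta_{J^+}-\theta_{J^-})+2\le2$. So the final vector has $\|\theta\|_1\le\sqrt{2mK}$. Its entries sum to zero, which gives $\sum_{j\in A}\theta_j\le\|\theta\|_1/2$. This sum is the left side of the claim. ∎

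*Proof of Theorem 1.* Condition on the data and on earlier rounds, so that $\sigma$ is fixed. Let $D_i=\mathcal L(R_i)-\mathcal L(M)$, and note that $D_m=0$.

If $J^-=\sigma_i$, the maximality of $i$ gives $D_i\le U<D_{i-1}$. This has probability at most $(c^\sigma_{\sigma_i})_+/T$. Summing over the nulls,

$$\mathbb P(J^-\in A\mid\text{data, earlier rounds})\le Z/T. \tag{6}$$

Given a proposal, the probability that $J^+\in A$ is the FDP of that proposal. In a round that proposes $\emptyset$, we count both events as not occurring. Since $J^+$ precedes or equals $J^-$ in the order, Lemma 9 applies, and

$$\mathrm{FDR}=\frac1K\sum_{k=1}^K\mathbb P(J_k^+\in A)\le\frac1K\sum_{k=1}^K\mathbb P(J_k^-\in A)+\sqrt{\frac m{2K}}\le\frac{\mathbb EZ}T+\sqrt{\frac m{2K}}. \tag{7}$$

Lemma 8 and $\Delta_A\le\Delta_M$ finish the proof. ∎

Inequality (7) holds for any real-valued set function $\mathcal L$.

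### A.2 Proof of Theorem 2

*Proof of (4).* Let $V_R=\log\big(P(y\mid x)/\hat q_R(y\mid x_R,w)\big)$, with mean $\mu_R$ and holdout average $\bar V_R$. Then $V_R\le b$, $\mathbb Ee^{-V_R}\le1$ and $\mu_M=\varepsilon$. Cross-entropy is at least entropy, and $y\perp w\mid x$, so $\mu_R\ge\mathrm{Miss}_w(R)$.

Let $\phi(z)=e^{-z}-1+z$, so that $\mathbb E\phi(V_R)\le\mu_R$. We claim that for $z\le b$ and $0<t\le1$,

$$\phi(tz)\le t^2(1+b/2)\,\phi(z).$$

For $z\le0$ this holds because $\phi(z)/z^2=\int_0^1(1-u)e^{-uz}du$ is decreasing. For $z>0$, use $\phi(tz)\le t^2z^2/2$ and $\phi(z)\ge z^2/(2+z)$. The last inequality says that $(2+z)e^{-z}+z-2\ge0$. That function vanishes at zero and has a nonnegative derivative.

Take $t=\gamma/(1+b/2)$. Then

$$\mathbb Ee^{-tV_R}=1-t\mu_R+\mathbb E\phi(tV_R)\le1-t(1-\gamma)\mu_R\le e^{-t(1-\gamma)\mu_R}.$$

Hence $\exp\{nt[(1-\gamma)\mu_R-\bar V_R]\}$ has mean at most one. Summing over the $2^m$ sets and applying Jensen's inequality gives

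$$\mathbb E\max_R\big[(1-\gamma)\mu_R-\bar V_R\big]\le\frac{m\log2}{nt}.$$

Finally, $\bar V_{\hat S}=\bar V_M+\mathcal L(\hat S)-\mathcal L(M)\le\bar V_M+U$, where $U$ belongs to the chosen round. The right side has mean $\varepsilon+T/2$. ∎

*Proof of (5).* This is an entropy conservation argument in the style of Chen and Eldan (2022). We use the decay of entropy along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). It states that if $v\sim\nu$, $\xi$ is an independent standard Gaussian vector and $0\le\rho\le1$, then

$$\mathrm{KL}\big(\mathrm{Law}(\rho v+\sqrt{1-\rho^2}\,\xi)\,\|\,\mathcal N(0,I)\big)\le\rho^2\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,I)\big).$$

If $\kappa=1$, then $w$ is pure noise and (5) is an equality. Otherwise let $B$ be the complement of $R$. Given $x_R$, write $x_B=\mathbb E_Q[x_B\mid x_R]+\Theta_{BB}^{-1/2}v$, so that $v$ is standard Gaussian under $Q$.

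Up to a known shift, $w=\Gamma v+\xi$, where

$$\Gamma^\top\Gamma=\Lambda\Theta_{BB}^{-1}-I\preceq(\kappa-1)I.$$

This channel can be simulated from $\sqrt{\kappa-1}\,v+\xi'$ with $\xi'$ standard Gaussian: multiply by $\Gamma/\sqrt{\kappa-1}$ and add Gaussian noise of covariance $I-\Gamma\Gamma^\top/(\kappa-1)$. By data processing, it therefore contracts divergence from $Q$ by the factor $\rho^2=1-1/\kappa$.

Define

$$F=\mathbb E\,\mathrm{KL}\big(P(x_B\mid x_R,y)\,\|\,Q(x_B\mid x_R)\big)=\mathrm{Miss}(R)+\Delta_B<\infty.$$

Let $F'$ be the same quantity with both laws also conditioned on $w$. The chain rule and the contraction give

$$F-F'=\mathbb E\,\mathrm{KL}\big(P(w\mid x_R,y)\,\|\,Q(w\mid x_R)\big)\le(1-1/\kappa)F,$$

so $F\le\kappa F'$. The chain rule also gives

$$F'=\mathrm{Miss}_w(R)+\mathbb E\,\mathrm{KL}\big(P(x_B\mid x_R,w)\,\|\,Q(x_B\mid x_R,w)\big)\le\mathrm{Miss}_w(R)+\Delta_B.$$

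Combining these with $\Delta_B\le\Delta$ proves (5). ∎

### A.3 Proof of Theorem 4

A deletion from size $r$ to size $i$ raises the loss by less than $T(r-i)/r\le T(H_r-H_i)$. So $\mathcal L(\hat S)-\mathcal L(M)\le TH_m$, and the proof of (4) applies with this bound in place of $U$.

Now consider a round without deletion. The index $l=r-\lfloor rU/T\rfloor$ is uniform on $\{1,\dots,r\}$, and

$$\mathcal L(R_{l-1})-\mathcal L(R)\ge T(r-l+1)/r>U.$$

Hence $J^-$ exists, and $J^+=\sigma_l$ precedes or equals it. An ordering of $R$ extends to an ordering of $M$ with the same credits on $R$, so (6) still holds. Thus $\xi=\mathbb 1\{J^+\in A\}-\mathbb 1\{J^-\in A\}$ has conditional mean at least $|R\cap A|/r-Z/T$.

Call the rounds spent at one set $R$ a phase. There are at most $m$ phases with $R$ nonempty. Pad each to $K$ rounds by setting $\xi=0$ from the deletion onward. Whether a round deletes is determined by the data and the past.

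By the Azuma–Hoeffding inequality, the sum of $\xi$ over a phase falls short of the sum of its conditional means by more than $\sqrt{2K\log(m/\alpha)}$ with probability at most $\alpha/m$. If the output is nonempty, its phase ran for all $K$ rounds. By Lemma 9, with probability at least $1-\alpha$,

$$\mathrm{FDP}\le\frac ZT+\sqrt{\frac m{2K}}+\sqrt{\frac{2\log(m/\alpha)}K}.$$

Each term in the maximum defining $Z$ is an average of $n$ iid variables in $[-mb,mb]$. Its mean is at most $\Delta_M$ by Lemma 8. Hoeffding's inequality gives

$$\mathbb P(Z>\Delta_M+u)\le(2m)^m\exp\{-nu^2/(2m^2b^2)\}.$$

Choose $u$ to make this equal to $\alpha$. ∎

### A.4 Proofs of Propositions 5 and 6

*Proposition 5.* The set $M$ does not depend on the holdout data, so Theorem 1 gives FDR control.

For $0\le g\le1$, the triangle inequality gives $|\sqrt{\mathbb E_Qg}-\sqrt{\mathbb E_Pg}|^2\le\int(\sqrt{dP}-\sqrt{dQ})^2\le\Delta$. Hence $\mathbb E_Qg\le2\mathbb E_Pg+2\Delta$, and likewise with $P$ and $Q$ exchanged. This applies to functions of $(x,w)$, whose two laws also have divergence $\Delta$.

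Let $f^*=P(y=1\mid x)$, taken as a $[0,1]$-valued function of the non-null covariates $S$. Pinsker's inequality gives $\mathbb E_P(f-f^*)^2\le\varepsilon/2$. Write $v(R)=\mathbb E_Q\mathrm{Var}_Q(f\mid x_R,w)$. Then

$$v(M)+\lambda m\le v(S)+\lambda s\le\mathbb E_Q(f-f^*)^2+\lambda s\le\varepsilon+2\Delta+\lambda s.$$

The screened model $f_M=\mathbb E_Q[f\mid x_M,w]$ therefore satisfies

$$\mathbb E_P(f^*-f_M)^2\le\varepsilon+4v(M)+4\Delta\le5\varepsilon+12\Delta+4\lambda s.$$

Bounding KL by $\chi^2$, its excess log-loss is at most $2e^b$ times this quantity. Also $T\le2\delta/\tau+2\lambda m$ and $m\log2/n\le\lambda m$. Substitute these bounds in (4) with $\gamma=1/2$. If $M$ is empty, $\mathrm{Miss}_w(\emptyset)$ is bounded directly by the excess log-loss. ∎

*Proposition 6.* The credit of $j$ is $(c_j)_+$ in every ordering. For null $j$, let $\tilde P_j$ draw $(x_{-j},y)$ from $P$ and $x_j$ from $\hat q^{(j)}_{\rm cc}$. Then $\mathrm{KL}(P\|\tilde P_j)=\delta_j$ and $\mathbb E_{\tilde P_j^n}e^{nc_j}=1$, so $\mathbb E_{\tilde P_j^n}e^{n(c_j)_+}\le2$.

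Donsker–Varadhan gives $\mathbb E(c_j)_+\le\delta_j+(\log2)/n$, and (7) gives the FDR bound. The second claim follows from $\mathcal L(\hat S)-\mathcal L(M)\le U$. ∎

### A.5 Proof of Theorem 7

**Explaining away a group.**

**Lemma 10.** *Let $P^\circ$ have a nondegenerate Gaussian covariate law $Q$ and a binary response with $0<P^\circ(y=1\mid x)<1$. Suppose one covariate $x_0\sim\mathcal N(0,1)$ is independent of all other variables. Let $A\not\ni0$ satisfy $I(y;x_A\mid x_{-A})\le\delta$.*

*Then for every $n$, $(P^\circ)^n$ is a limit in total variation of mixtures of laws $P^n$, where each $P\in\mathcal P_\delta$ has $A\subseteq S_{\rm null}$.*

*Proof.* Let $z$ collect the covariates outside $A\cup\{0\}$, and let $u=\Phi(x_0)$, with $\Phi$ the standard normal distribution function. For an integer $L$ and $\omega\in[0,1)^L$, put

$$u_\omega=(Lu+\omega_{\lceil Lu\rceil})\bmod1.$$

Define $P_\omega$ by drawing $(x_0,z)$ from $Q$, setting $y=\mathbb 1\{u_\omega<P^\circ(y=1\mid z)\}$, and drawing $x_A\sim P^\circ(x_A\mid z,y)$.

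For each $\omega$, the variable $u_\omega$ is uniform and independent of $z$. So $(z,y,x_A)$ has the same law as under $P^\circ$. The response is a function of $x_{-A}$, so every member of $A$ is null.

The density of $x$ relative to $Q$ is $P^\circ(y\mid z,x_A)/P^\circ(y\mid z)$, evaluated at $y=y(x_0,z)$. It is positive, and its expected logarithm is $I(y;x_A\mid z)\le\delta$. Hence $P_\omega\in\mathcal P_\delta$.

Now draw $\omega$ uniformly. Given values of $u$ in $n$ distinct cells, the values of $u_\omega$ are iid uniform, and the sample has the same conditional law as under $(P^\circ)^n$. Two values share a cell with probability at most $n^2/(2L)$. Let $L\to\infty$. ∎

Call such a set $A$ *removable*. By Lemma 10, any bound on the expectation of a bounded statistic that holds whenever $A$ is null in $\mathcal P_\delta$ also holds under $P^\circ$. In particular, a valid procedure satisfies

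$$\mathbb E_{P^\circ}\frac{|\hat S\cap A|}{|\hat S|\vee1}\le\tau. \tag{8}$$

**A family of examples.** The covariates are two standard normals $x_0,x_*$ and finitely many blocks $v_k\in\mathbb R^\ell$, all independent. Each block is a centered Gaussian with precision $I-(1-1/\kappa)\mathbf 1\mathbf 1^\top/\ell$. So $Q$ has condition number $\kappa$.

The value of $x_*$ activates block $k$ with probability $p_k$, and then

$$P^\circ(y=1\mid x)=\Phi(\beta t_k),\qquad t_k=\mathbf 1^\top v_k/\sqrt\ell.$$

With the remaining probability, no block is active and $y$ is a fair coin.

Given that a block is active, let $c$ be the information it carries about $y$. Let $c'$ be the information in one of its coordinates given the others. Two facts follow by conditioning on $x_*$.

- (i) If $A$ contains one coordinate from each block in a collection $\mathcal B$, then $I(y;x_A\mid x_{-A})=c'\sum_{k\in\mathcal B}p_k$.
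- (ii) $\mathrm{Miss}(R)\ge c\sum_kp_k$, where the sum is over blocks disjoint from $R$. To see this, enlarge $R$ by $x_*$ and by every block it meets. This cannot increase $\mathrm{Miss}$, and it gives equality.

If $\ell=\kappa=1$, then $c=c'$. This value ranges over $(0,\log2)$ as $\beta$ ranges over $(0,\infty)$.

In general, $t=t_k$ has variance $\kappa$. Given all but one coordinate of its block, it has a mean $\mu$ and variance $\nu=1/(\ell-1+1/\kappa)$. Let $\psi(z)$ be the entropy of a $\mathrm{Bernoulli}(\Phi(z))$ variable. Then

$$c=\log2-\mathbb E\psi(\beta t),\qquad c'=\mathbb E\psi\big(\beta\mu/\sqrt{1+\beta^2\nu}\big)-\mathbb E\psi(\beta t).$$

The ratio $(\log2-\psi(z))/z^2$ is bounded and tends to $1/\pi$ at zero. Since $\mathbb E\mu^2=\kappa-\nu$, dominated convergence gives

$$c/c'\to\kappa/\nu=\kappa(\ell-1)+1\qquad\text{as }\beta\to0. \tag{9}$$

**Parts (a) and (b).** Suppose $a:=\ell\tau<1$. Let $G=\lfloor1/a\rfloor$, and suppose $G\delta\le c'$. Fix $\eta\in(0,1)$ and an integer $N\ge4\ell/\eta^2$.

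Form $G$ groups of blocks. Group $g$ has $N^g$ blocks, which share activation probability $\delta/c'$ equally. By (i), the covariates of each group split into $\ell$ removable sets. Put $I_0=\delta c/c'$.

Fix $1\le h\le G$. Let $B$ be the set of covariates in the $h$ largest groups, and suppose $\mathrm{Miss}(\hat S)\le(h-\eta)I_0$. By (ii), the fractions of blocks that $\hat S$ meets in these groups sum to at least $\eta$. Hence $|\hat S\cap B|\ge\eta N^{G-h+1}$.

At most $4\ell N^{G-h}$ covariates lie outside $B$, so $|\hat S\cap B|/|\hat S|\ge1/(1+\eta)$. By (8), applied to $h\ell$ sets, this fraction has mean at most $ha$. Markov's inequality gives

$$P^\circ\big(\mathrm{Miss}(\hat S)\le(h-\eta)I_0\big)\le(1+\eta)ha.$$

Integrating the tail of $\mathrm{Miss}(\hat S)$ over the intervals $[(h-1)I_0,(h-\eta)I_0]$ yields

$$\mathbb E\,\mathrm{Miss}(\hat S)\ge(1-\eta)I_0\sum_{h=1}^G\big(1-(1+\eta)ha\big).$$

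As $\eta\to0$, the sum tends to $G(1-a(G+1)/2)$. This expression is concave in $G$ and equals $(1-a)/(2a)$ at both $1/a-1$ and $1/a$. So the lower bound tends to at least

$$\frac c{c'}\cdot\frac{1-\ell\tau}\ell\cdot\frac\delta{2\tau}. \tag{10}$$

For (a), take $\ell=\kappa=1$. Choose $\beta$ with $c'\ge\delta/\tau$, which is possible because $\delta<\tau\log2$. Then take $\eta$ small in terms of $\tau$ and $\zeta$.

For (b), take $\ell=\lceil\tau^{-1/2}\rceil$. Then $\ell\tau<1$ and $(1-1/\ell)(1-\ell\tau)>1-3\sqrt\tau$. By (9), some $\beta>0$ makes (10) strictly larger than the claimed bound. Take $\eta$ small and set $\delta_0=c'/G$.

**Part (c).** Take $\ell=\kappa=1$ and $s$ blocks, with $p_k=1/(kH_s)$. Let $a=(1-\zeta)(1-\tau)\delta/\tau$, and choose $\beta$ so that $c=aH_s<\log2$. Signal $k$ then carries $a/k$ nats.

There are finitely many removable sets. By Lemma 10, with $P^\circ$-probability tending to one, $|\hat S\cap A|\le\tau|\hat S|$ for all of them at once.

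On this event, suppose $\hat S$ contains $r$ signals, so that $|\hat S|\le r+2$. For large $r$, let $A$ consist of the $\lfloor\tau(r+2)\rfloor+1$ selected signals with the largest indices. Each index is at least $r-\tau(r+2)$, so $A$ carries at most

$$a\,\frac{\tau(r+2)+1}{r-\tau(r+2)}$$

nats. This tends to $(1-\zeta)\delta$ as $r\to\infty$. For $r$ above some $r_0(\tau,\zeta)$, the set $A$ is thus removable and has $|\hat S\cap A|>\tau|\hat S|$, a contradiction. So $r\le r_0$, and (ii) gives $\mathrm{Miss}(\hat S)\ge a(H_s-H_{r_0})$.

**Part (d).** Take $\ell=\kappa=1$ and $p_k=1/s$, and choose $\beta$ to give the stated $c$. By (i), each signal carries $c/s\in(0,\delta]$ nats, so it is non-null and removable. Lemma 10 makes every valid p-value for it super-uniform under $P^\circ$. The bound on $\mathrm{Miss}$ is (ii). ∎
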